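\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{A short proof of the intersection lemma for likelihood-ratio projectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical tests are combined by intersecting their acceptance sets. Warsi and Dasgupta proved a quantum substitute for two likelihood-ratio projectors on a finite-dimensional space, each accepting a state $\rho$ with probability at least $1-\eps$. Their projector accepts $\rho$ with probability at least $1-2\eps^{1/2}$, keeps the error bound for the first alternative, and adds $4\sqrt2\,\eps^{1/4}$ to the bound for the second. We prove this in a few lines from the spectral theorem and elementary norm inequalities, without Jordan's lemma, Gao's union bound or blockwise estimates of cross terms. The additive term improves to $4\eps^{1/2}$. For $\eps<1/16$, this is optimal up to a constant factor among terms that depend only on $\eps$. The same proof handles any finite number of projectors without induction.
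\end{abstract}

\section{Introduction}
Many arguments in information theory need one test that rejects several alternatives, when a separate test is available for each of them. Classically, one intersects the acceptance sets. Let $P,Q_1,Q_2$ be distributions on a finite set, and suppose that both sets $\cA_i:=\{x:Q_i(x)\le 2^{-k_i}P(x)\}$ have probability at least $1-\eps$ under $P$. Their intersection has probability at least $1-2\eps$ under $P$. It has probability at most $2^{-k_i}$ under $Q_i$, because
\begin{equation*}
Q_i(x)\le 2^{-k_i}P(x)+Q_i(x)\mathbf{1}\{x\notin\cA_i\},
\end{equation*}
and the last term vanishes on the intersection.

In the quantum setting the sets become subspaces. Two subspaces can be arbitrarily close and still meet only in the zero vector, so their exact intersection need not give a useful test. The main result of Warsi and Dasgupta \cite[Lemma 1]{WD} supplies an approximate intersection. We prove it in the following stronger form. All Hilbert spaces are finite-dimensional, and the notation is explained in Section \ref{sec:facts}.

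\begin{lemma}[{\bf Upper-bound}]\label{main}
Fix $\rho,\sigma_1,\sigma_2\in\cD(\cH)$, $k_1,k_2>0$ and $\eps\in(0,1)$. Suppose that the projectors $\Pi_i:=\{\sigma_i\preceq2^{-k_i}\rho\}$ satisfy $\tr[\Pi_i\rho]\ge1-\eps$ for $i=1,2$. Then some projector $\Pi^\star$ satisfies
\begin{align}
\tr[\Pi^\star\rho]&\ge1-2\eps^{\frac12},\label{r1}\\
\tr[\Pi^\star\sigma_1]&\le2^{-k_1},\label{r2}\\
\tr[\Pi^\star\sigma_2]&\le2^{-k_2}+4\eps^{\frac12}.\label{r3}
\end{align}
\end{lemma}

The statement in \cite{WD} has the same bounds \eqref{r1} and \eqref{r2}, and the larger term $4\sqrt2\,\eps^{1/4}$ in \eqref{r3}. It also assumes $\mathrm{supp}(\rho)\subseteq\mathrm{supp}(\sigma_i)$, which we do not need.

The proof rests on the observation that the pointwise classical inequality survives non-commutativity with no loss:
\begin{equation}\label{key}
\sigma_i\preceq2^{-k_i}\rho+\Pi_i^c\sigma_i\Pi_i^c,\qquad \Pi_i^c:=\I-\Pi_i .
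\end{equation}
The off-diagonal blocks $\Pi_i\sigma_i\Pi_i^c$ therefore never have to be estimated. It suffices to find a projector that accepts $\rho$, is orthogonal to $\Pi_1^c$, and is nearly orthogonal to $\Pi_2^c$.

The next lemma shows that the resulting additive term has the right order.

\begin{lemma}[{\bf Lower-bound on the additive term}]\label{lower}
Let $0<\eps\le\alpha<\frac12$ and $k>0$. There are states $\rho,\sigma_1,\sigma_2$ on $\mathbb{C}^3$, with $\sigma_1,\sigma_2$ of full rank, that satisfy the hypotheses of Lemma \ref{main} for $k_1=k_2=k$ and have the following property. Whenever $0\preceq\Lambda\preceq\I$ and $\tr[\Lambda\rho]\ge1-\alpha$,
\begin{equation*}
\tr[\Lambda\sigma_1]+\tr[\Lambda\sigma_2]\ge\frac{\eps}{2\alpha}.
\end{equation*}
\end{lemma}

For $\eps<1/16$, take $\alpha=2\eps^{1/2}$ and let $k\to\infty$. If \eqref{r1} and \eqref{r2} are kept, any additive term in \eqref{r3} that depends only on $\eps$ must then be at least $\eps^{1/2}/4$. This remains true if non-projective measurements are allowed.

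\subsection{Comparison with previous works}
The only earlier proof of \cite[Lemma 1]{WD} that we know is the original one. It splits $\cH$ into blocks of dimension at most two by Jordan's lemma. It then combines Gao's union bound \cite{Gao} with Markov's inequality to discard the blocks in which the two subspaces make a large angle. Finally, it expands $\tr[\Pi^\star\sigma_2]$ in each remaining block and controls the cross terms by a lemma on $2\times2$ matrices. Those cross terms are the source of $\eps^{1/4}$. Inequality \eqref{key} removes this last stage, and the rest of the argument then needs no blocks.

For two projectors, our contribution is the analysis. Up to the choice of threshold, our $\Pi^\star$ is the projector of \cite{WD}. The same subspace occurs earlier in the work of Sen \cite[Lemma 4]{Sen11}, again through Jordan's lemma. For more than two projectors the constructions differ. There, \cite[Lemmas 5 and 6]{WD} intersect pairs repeatedly, whereas we take a single spectral projector (Lemma \ref{many}).

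The ingredients are familiar. Bounding a weighted difference of states by its positive part is the step behind the quantum Neyman--Pearson lemma \cite[Lemma 1]{ON}, and it is standard in information-spectrum arguments \cite{NH,DR}. Thresholding the spectrum of a sum of projectors is used by Harrow, Lin and Montanaro \cite[Corollary 11]{HLM}. Sen's tilting method \cite{Sen18}, recently revisited by Wilde \cite{Wilde}, is a different approach that works in an enlarged Hilbert space.

Mosonyi, Szil\'agyi and Weiner \cite{MSW} showed that pairwise error exponents need not be attainable against two quantum alternatives. Some loss was thus known to be necessary, and Lemma \ref{lower} quantifies it in the present one-shot setting.

Section \ref{sec:facts} fixes notation. Section \ref{sec:proof} contains the whole proof of Lemma \ref{main} and its extension to many projectors. Section \ref{sec:auth} revisits the communication problem to which \cite{WD} applies the lemma, and Section \ref{sec:lower} proves Lemma \ref{lower}.

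\section{Notations and Facts}\label{sec:facts}
We write $\cD(\cH)$ for the set of states on $\cH$, and $\Pi^c:=\I-\Pi$ for the complement of a projector. For Hermitian $A$, the symbols $\{A\succ0\}$ and $\{A\succeq0\}$ denote its spectral projectors for $(0,\infty)$ and $[0,\infty)$. We set $\{B\preceq A\}:=\{A-B\succeq0\}$. Reading this as $\{A-B\succ0\}$ instead changes nothing below.

The operator norm is $\|X\|_\infty$, and the Hilbert--Schmidt norm is $\|X\|_2:=(\tr[X^\dagger X])^{1/2}$. For a state $\tau$ we have $\|X\sqrt\tau\|_2^2=\tr[X^\dagger X\tau]$, and in particular $\|\sqrt\tau\|_2=1$.

\begin{fact}\label{pos}
Let $A$ be Hermitian, and let $\Pi$ be $\{A\succ0\}$ or $\{A\succeq0\}$. Then $\Pi A\Pi\succeq A$ and $\Pi A\Pi\succeq0$.
\end{fact}
Indeed, $\Pi A\Pi$ is obtained from $A$ by replacing its negative eigenvalues with zero.

\begin{fact}\label{norms}
For all operators $X,Y$, we have $\|XY\|_2\le\|X\|_\infty\|Y\|_2$ and $\|X\|_\infty^2=\|XX^\dagger\|_\infty$.
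\end{fact}

\section{Proof of Lemma \ref{main}}\label{sec:proof}
\subsection{Construction of the Intersection Projector $\Pi^\star$}
Put $\delta:=4\eps^{1/2}$ and define
\begin{equation*}
H:=\Pi_1\left(\I-\delta^{-1}\Pi_2^c\right)\Pi_1,\qquad\Pi^\star:=\{H\succ0\}.
\end{equation*}
Every eigenvector of $H$ with nonzero eigenvalue lies in the range of $\Pi_1$. Hence $\Pi^\star\Pi_1=\Pi^\star$, and so
\begin{equation*}
\Pi^\star H\Pi^\star=\Pi^\star-\delta^{-1}\Pi^\star\Pi_2^c\Pi^\star .
\end{equation*}
By Fact \ref{pos}, this operator dominates both $H$ and $0$. Therefore
\begin{equation}\label{props}
\Pi^\star\succeq H,\qquad\Pi^\star\Pi_1^c\Pi^\star=0,\qquad\Pi^\star\Pi_2^c\Pi^\star\preceq\delta\,\I .
\end{equation}

\subsection{Proof for the properties of $\Pi^\star$}
\subsubsection*{Proof of \eqref{r1}}
We have
\begin{align*}
\tr[\Pi^\star\rho]&\overset{a}{\ge}\tr[H\rho]=\tr[\Pi_1\rho]-\delta^{-1}\|\Pi_2^c\Pi_1\sqrt\rho\|_2^2\\
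&\overset{b}{\ge}\tr[\Pi_1\rho]-\delta^{-1}\left(\|\Pi_2^c\sqrt\rho\|_2+\|\Pi_1^c\sqrt\rho\|_2\right)^2\\
&\overset{c}{\ge}1-\eps-\frac{4\eps}{\delta}\;\ge\;1-2\eps^{\frac12}.
\end{align*}
Here $a$ is \eqref{props}. In $b$ we write $\Pi_2^c\Pi_1=\Pi_2^c-\Pi_2^c\Pi_1^c$ and use the triangle inequality and Fact \ref{norms}. Step $c$ uses $\|\Pi_i^c\sqrt\rho\|_2^2=\tr[\Pi_i^c\rho]\le\eps$.

\subsubsection*{Proof of \eqref{r2} and \eqref{r3}}
Since $\Pi_i^c=\{\sigma_i-2^{-k_i}\rho\succ0\}$, Fact \ref{pos} gives
\begin{equation*}
\sigma_i-2^{-k_i}\rho\;\preceq\;\Pi_i^c(\sigma_i-2^{-k_i}\rho)\Pi_i^c\;\preceq\;\Pi_i^c\sigma_i\Pi_i^c ,
\end{equation*}
which is \eqref{key}. Taking the trace against $\Pi^\star$ and applying Fact \ref{norms}, we get
\begin{equation}\label{typeII}
\tr[\Pi^\star\sigma_i]\le2^{-k_i}+\|\Pi^\star\Pi_i^c\sqrt{\sigma_i}\|_2^2\le2^{-k_i}+\|\Pi^\star\Pi_i^c\Pi^\star\|_\infty .
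\end{equation}
By \eqref{props}, the last norm is $0$ for $i=1$ and at most $\delta=4\eps^{1/2}$ for $i=2$. This proves Lemma \ref{main}.\hfill$\square$

\begin{remark}
The likelihood-ratio form of the $\Pi_i$ was used only in \eqref{key}. For arbitrary projectors with $\tr[\Pi_i\rho]\ge1-\eps$, the bounds \eqref{r1} and \eqref{props} still hold. For every state $\sigma$ they give $\tr[\Pi^\star\sigma]\le\tr[\Pi_1\sigma]$ and
\begin{equation*}
\|\Pi^\star\sqrt\sigma\|_2\le\|\Pi^\star\Pi_2\sqrt\sigma\|_2+\|\Pi^\star\Pi_2^c\sqrt\sigma\|_2\le\|\Pi_2\sqrt\sigma\|_2+\sqrt\delta .
\end{equation*}
Both $\|\Pi^\star\sqrt\sigma\|_2$ and $\|\Pi_2\sqrt\sigma\|_2$ are at most $1$, so $\tr[\Pi^\star\sigma]-\tr[\Pi_2\sigma]\le2\sqrt\delta=4\eps^{1/4}$. Thus the additive term of \cite{WD} is recovered for arbitrary projectors as well.
\end{remark}

To intersect more projectors, we subtract one term for each of them in the definition of $H$.

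\begin{lemma}[The case of more than two projectors]\label{many}
Fix $\rho,\sigma_1,\dots,\sigma_m\in\cD(\cH)$, $k_1,\dots,k_m>0$ and $\eps\in(0,1)$. Suppose that $\Pi_i:=\{\sigma_i\preceq2^{-k_i}\rho\}$ satisfies $\tr[\Pi_i\rho]\ge1-\eps$ for every $i$. Then for each $\delta>0$ some projector $\Pi^\star$ satisfies
\begin{align*}
\tr[\Pi^\star\rho]&\ge1-\eps-\frac{4(m-1)\eps}{\delta},\\
\tr[\Pi^\star\sigma_1]&\le2^{-k_1},\\
\tr[\Pi^\star\sigma_i]&\le2^{-k_i}+\delta,\qquad 2\le i\le m.
\end{align*}
\end{lemma}
\begin{proof}
Take $H:=\Pi_1\left(\I-\delta^{-1}\sum_{i=2}^m\Pi_i^c\right)\Pi_1$ and $\Pi^\star:=\{H\succ0\}$. The argument for \eqref{props} gives
\begin{equation*}
\Pi^\star\succeq H,\qquad\Pi^\star\Pi_1^c\Pi^\star=0,\qquad\sum_{i=2}^m\Pi^\star\Pi_i^c\Pi^\star\preceq\delta\,\I .
\end{equation*}
The first relation yields the bound for $\rho$, because $\|\Pi_i^c\Pi_1\sqrt\rho\|_2^2\le4\eps$ as before. Each summand in the last relation is positive semidefinite and hence at most $\delta\,\I$. The bounds for the $\sigma_i$ now follow from \eqref{typeII}.
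\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Lemma \ref{many}, let $m=2^t$ for an integer $t\ge1$, and let $\beta>0$. Then some projector $\Pi^\star$ satisfies $\tr[\Pi^\star\rho]\ge1-2\eps^{1-t\beta}$, $\tr[\Pi^\star\sigma_1]\le2^{-k_1}$, and $\tr[\Pi^\star\sigma_i]\le2^{-k_i}+4\eps^\beta$ for $i\ge2$.
\end{corollary}
\begin{proof}
If $4\eps^\beta\ge1$, take $\Pi^\star=\Pi_1$. Otherwise apply Lemma \ref{many} with $\delta=4\eps^\beta$, and note that $m-1\le4^{t-1}\le\eps^{-(t-1)\beta}$.
\end{proof}

Corollary \ref{cor} implies \cite[Lemma 5]{WD}, since $2\le t+1$ and $4\eps^\beta\le4\sqrt2\,\eps^{\beta/2}$. After exchanging the indices $1$ and $m$, it also implies \cite[Lemma 6]{WD}, since $t\le2^t-1$. It therefore replaces both the parallel and the sequential induction in that paper.

\begin{remark}
Unions, which \cite{AJW,WD} treat by Jordan's lemma, are covered by the spectral threshold of \cite{HLM}. Let projectors $\Pi_1,\dots,\Pi_m$ satisfy $\tr[\Pi_i\rho_i]\ge1-\eps$ and $\tr[\Pi_i\sigma]\le2^{-k}$ for states $\rho_i,\sigma$. For $\delta>0$, put $G:=\sum_i\Pi_i$ and $U:=\{G-\delta\I\succ0\}$. Then $\delta U\preceq G$ and $U^c\Pi_iU^c\preceq U^cGU^c\preceq\delta\I$. Hence
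\begin{equation*}
\tr[U\sigma]\le\frac{m2^{-k}}{\delta},\qquad
\tr[U^c\rho_i]\le\left(\|U^c\Pi_i\sqrt{\rho_i}\|_2+\|\Pi_i^c\sqrt{\rho_i}\|_2\right)^2\le(\sqrt\delta+\sqrt\eps)^2 .
\end{equation*}
Now suppose that the relative entropies $D(\rho_i\|\sigma)$ are finite and that $r<\min_iD(\rho_i\|\sigma)$. The projector $\{\sigma^{\otimes n}\preceq2^{-nr}\rho_i^{\otimes n}\}$ accepts $\rho_i^{\otimes n}$ with probability tending to $1$ \cite[Theorem 2]{NH}. By Fact \ref{pos}, it accepts $\sigma^{\otimes n}$ with probability at most $2^{-nr}$. So $U$ achieves the type II exponent $r$ at any fixed positive type I error, which is the achievability bound in \cite[Theorem 1]{WD}.
\end{remark}

\section{Communication over Authenticated Classical-Quantum Channels}\label{sec:auth}
The coding argument of \cite{WD} uses the intersection projector through their Lemma 5, so Corollary \ref{cor} can be substituted there. That argument also needs the average output of the designated channel, at an optimal input distribution, to differ from the average output of every other channel. This fails for a noiseless bit channel paired with the channel that always flips the bit. The standard device of a training sequence avoids the assumption, as we now record.

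Consider a finite family of channels $x\mapsto\rho_x^{(s)}$, $s\in\cS$, with a finite input alphabet and a designated index $s_0$. One unknown $s$ governs all $n$ channel uses, and the receiver outputs a message or the symbol $\perp$. A wrong message is always an error, while $\perp$ is an error only if $s=s_0$. Let $C_{\mathrm{Auth}}$ be the supremum of the rates at which the average error can be made to vanish for all $s$ simultaneously.

We take as given the Holevo--Schumacher--Westmoreland theorem \cite{Hol,SW}. It states that the ordinary capacity of the single channel $s_0$ is $\max_{P_X}I[X;B_{(s_0)}]$, where $I[X;B_{(s_0)}]:=S(\sum_xP_X(x)\rho_x^{(s_0)})-\sum_xP_X(x)S(\rho_x^{(s_0)})$ and $S$ is the von Neumann entropy.

\begin{lemma}[{Authentication capacity \cite[Lemma 7]{WD}}]
In this model, $C_{\mathrm{Auth}}=\max_{P_X}I[X;B_{(s_0)}]$.
\end{lemma}
\begin{proof}
({\bf Achievability}) Let $\cS'$ consist of those $s$ for which $\rho_{x_s}^{(s)}\ne\rho_{x_s}^{(s_0)}$ for some letter $x_s$. For $s\in\cS'$, the projector $E_s:=\{\rho_{x_s}^{(s_0)}-\rho_{x_s}^{(s)}\succ0\}$ satisfies
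\begin{equation*}
p_s:=\tr[E_s\rho_{x_s}^{(s_0)}]>\tr[E_s\rho_{x_s}^{(s)}]=:q_s .
\end{equation*}
The sender transmits $\lceil\sqrt n\rceil$ copies of $x_s$ for each $s\in\cS'$, and uses an ordinary code for $s_0$ on the remaining $n-o(n)$ positions. The receiver measures $\{E_s,E_s^c\}$ on each output of the block belonging to $s$. If in some block the frequency of $E_s$ is below $(p_s+q_s)/2$, the receiver outputs $\perp$. Otherwise it decodes the remaining positions.

By the law of large numbers, the probability of $\perp$ tends to $1$ when the true index lies in $\cS'$. Every other index gives the same channel as $s_0$. For that channel the probability of $\perp$ tends to $0$, and so does the decoding error at any rate below its capacity.

({\bf Converse}) A reliable authentication code is in particular a reliable code for the channel $s_0$.
\end{proof}

\section{Proof of Lemma \ref{lower}}\label{sec:lower}
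The example builds on the instability of the span of two nearly parallel vectors, which is discussed in \cite{Sen18}. Put $\gamma:=2^{-k}$ and $u:=\eps/(2\alpha)\in(0,\frac12]$. For $i=1,2$, define
\begin{equation*}
\rho:=(1-2\alpha)\ketbra0+2\alpha\ketbra1,\qquad
\ket{\phi_i}:=\sqrt u\,\ket1+(-1)^i\sqrt{1-u}\,\ket2,
\end{equation*}
and write $\phi_i:=\ketbra{\phi_i}$. The states $\gamma\rho+(1-\gamma)\phi_i$ have full rank, since $\ket0,\ket1,\ket{\phi_i}$ span $\mathbb{C}^3$. Choose $\eta\in(0,\gamma/12]$ smaller than all their eigenvalues. Then
\begin{equation*}
\sigma_i:=\gamma\rho+(1-\gamma+3\eta)\phi_i-\eta\I
\end{equation*}
is a state of full rank. The operator $\sigma_i-\gamma\rho$ has eigenvalue $1-\gamma+2\eta>0$ on $\ket{\phi_i}$ and eigenvalue $-\eta$ on its orthogonal complement. Hence $\Pi_i=\I-\phi_i$ and $\tr[\Pi_i\rho]=1-2\alpha u=1-\eps$, so the hypotheses of Lemma \ref{main} hold.

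Now let $0\preceq\Lambda\preceq\I$ satisfy $\tr[\Lambda\rho]\ge1-\alpha$. This forces $\langle1|\Lambda|1\rangle\ge\frac12$, and therefore
\begin{equation*}
\tr[\Lambda(\sigma_1+\sigma_2)]\overset{a}{\ge}2\gamma(1-\alpha)+(1-\gamma)u-6\eta\overset{b}{\ge}u+\gamma\left(\tfrac12-u\right)\ge u .
\end{equation*}
Step $a$ uses $\phi_1+\phi_2\succeq2u\ketbra1$ and $\tr[\Lambda]\le3$. Step $b$ uses $\alpha<\frac12$ and $6\eta\le\gamma/2$. This proves Lemma \ref{lower}.\hfill$\square$

\section{Conclusion}
The intersection lemma follows from one property of Hermitian operators, Fact \ref{pos}, together with elementary norm inequalities. Applied to $\sigma_i-2^{-k_i}\rho$, this property removes the cross terms. Applied to $H$, it gives the required properties of $\Pi^\star$. For two projectors and $\eps<1/16$, the best additive term in \eqref{r3} that depends only on $\eps$ lies between $\eps^{1/2}/4$ and $4\eps^{1/2}$. We have not determined the optimal constant, nor the optimal dependence on $m$ in Lemma \ref{many}.

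\end{document}
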